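# Tensor network recovery of dynamical laws from a constant number of snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor networks give compact descriptions of the governing equations of large systems. Whether such a description can be found efficiently from passively observed data is a separate question. In this work, we show that for conservative forces it can. Every polynomial potential in $d$ variables, with tensor train rank $r$ and degree below $p$ in each variable, is recovered exactly from its forces at $O(pr^3)$ random configurations, in time linear in $d$. The number of observations is independent of $d$ and optimal up to a factor $O(r)$. No incoherence, genericity or finite interaction range is assumed. We then turn to noise. Randomly perturbed laws with shared tensor cores, conservative or not, are recovered from $O(pr^4)$ observations in linear time, with polynomial amplification of the error. For arbitrary potentials of rank nine, in contrast, tolerating inverse polynomial relative noise is as hard as learning with errors.

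## I. Introduction

To infer the equation of motion of a system with many degrees of freedom, one has to single out one function from a space of exponentially large dimension. Physical principles reduce the number of parameters. It is less clear whether they also make the parameters easy to find.

Consider a state $x\in\mathbb R^d$ that evolves according to $\dot x=f(x)$ or $\ddot x=f(x)$. We call a pair $(x^j,y^j)$ with $y^j=f(x^j)$ a *snapshot*.

**Problem 1 (Recovery from random snapshots).** Given $m$ snapshots at independent random states, and the promise that $f$ has a tensor network representation of bounded rank, find $f$.

Sparse regression [1] and its tensor version [2] treat the recovery of $f$ as a linear inverse problem. Goeßmann, Götte, Roth, Sweke, Kutyniok and Eisert [3] proposed to represent the components $f_l$ by tensor trains that share their cores through a selection tensor. In their experiments with alternating least squares, the number of snapshots grows with $d$, and local minima interfere at $d=18$. They left recovery guarantees as an open problem. Later work enlarged the class of models and the accessible system sizes [4], and analyzed the local convergence of alternating schemes for homogeneous polynomial systems [5].

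The guarantees of compressed sensing rest on a restricted isometry property [6, 7]. For point evaluations, the known sample bounds for this property are no better for tensor networks than for the full tensor space [8]. Automata learning [9] and cross interpolation [10, 11], including a version that uses gradients [12], are efficient, but they choose their own evaluation points. If each $f_l$ depends on a few known variables, linear regression suffices. A low-rank law, however, can couple all $d$ variables in every component.

In this work, we solve Problem 1 for every conservative law. At any cut of the chain, the forces on the variables to the left lie in a subspace of dimension at most $r$ that does not depend on the variables to the right. The resulting relations between force components can be found from the data, one variable at a time. They do not determine the tensor cores. We prove that they nevertheless confine the left factors of the potential to a space whose dimension is independent of $d$, and this suffices for recovery.

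Gradients have been used before to detect non-linear features and modular structure [13, 14]. The closest setting is that of Pasco and Nouy [15], who define a non-linear feature rank with a view to hierarchical formats. Our dimension bound is related to variable reduction by the Jacobian criterion [16], and our sweep resembles that of matrix product state tomography [17]. We know of no earlier efficient guarantee for Problem 1 that covers all low-rank potentials.

Section II introduces the models and Section III the structural result. Section IV gives the algorithm and the three main theorems, and Section V discusses examples and single trajectories. The proofs are in the appendices.

## II. Parameterization of governing equations

### A. Tensor train potentials

Let $\mathcal P$ be the space of real univariate polynomials of degree less than $p$, where $p\ge2$. A potential $V\in\mathcal P^{\otimes d}$ has *tensor train (TT) rank* at most $r$ if

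$$V(x)=e_1^{\mathsf T}A_1(x_1)A_2(x_2)\cdots A_d(x_d)\,e_1 \tag{1}$$

with $r\times r$ matrices $A_k$ over $\mathcal P$, the *cores*. We absorb the sign of the force into $V$ and call $f=\nabla V$ a *conservative law*.

The *left space* $U_k\subset\mathcal P^{\otimes k}$ is spanned by the functions $V(\,\cdot\,,z)$ with $z\in\mathbb R^{d-k}$. It satisfies $\dim U_k\le r$ and $U_{k+1}\subset U_k\otimes\mathcal P$. In a minimal representation padded with zeros, the entries of $e_1^{\mathsf T}A_1\cdots A_k$ span $U_k$.

### B. Shared cores

More generally, we consider laws of the form

$$f_l(x)=e_1^{\mathsf T}L_1(x_1)\cdots L_{l-1}(x_{l-1})\,C_l(x_l)\,R_{l+1}(x_{l+1})\cdots R_d(x_d)\,e_1 . \tag{2}$$

This is the selection tensor model of Ref. [3] with the three activation types $k<l$, $k=l$ and $k>l$. Activation patterns of range $s$ take this form with rank $(s+1)r$, since each bond can carry the $s+1$ distinct partial products. In the *free format* the cores $L_k,C_k,R_k$ are unrelated. In the *conservative format* $L_k=R_k=A_k$ and $C_k=\mathrm dA_k/\mathrm dx_k$.

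With few snapshots, fitting the data within the model class is not enough.

**Observation 2 (No restricted isometry).** If $m\le d/2$, the gradient of the rank-one potential $\prod_{j=1}^m(x_{2j-1}-x^j_{2j-1})(x_{2j}-x^j_{2j})$ vanishes at every snapshot.

Our guarantees therefore concern a law that is fixed before the snapshots are drawn, and the algorithm has to select it among many exact fits.

## III. Differential hulls

For a family $F$ of polynomials, let $s(F)$ be the rank of its Jacobian matrix at a generic point. For a set $J$ of coordinates, $\nabla_J$ denotes the vector of partial derivatives in $J$. The *slice* through a point $a$ along $J$ is $\{x: x_i=a_i\text{ for }i\notin J\}$.

**Definition 3 (Differential hull).** The differential hull of $V$ at the cut $k$ is

$$W_k=\{w\in\mathcal P^{\otimes k}:\ s(U_k\cup\{w\})=s(U_k)\}.$$

The condition says that $\nabla w$ is a combination of gradients of elements of $U_k$, with rational functions as coefficients. Hence $W_k$ is a linear space. It contains $U_k$ and the constants.

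**Lemma 4 (Hulls are nested and small).**

1. $W_{k+1}\subset W_k\otimes\mathcal P$.
2. Let $T$ be a space of polynomials, and suppose that the vectors $\nabla_Jw(a)$, $w\in T$, span a space of dimension $|J|=s(T)$. Then restriction to the slice through $a$ along $J$ is injective on $T$. For every $F\subset T$, the generic rank $s(F)$ is unchanged if we keep only the derivatives in $J$, or if we restrict $F$ to the slice.
3. $\dim W_k\le p^{\,r}$.

The last bound is attained by $V=\sum_{i=1}^r x_ix_{r+i}$ at $k=r$. By parts 1 and 3, the hulls define a tensor train basis of bounded rank that contains $V$. Unlike the left spaces, they can be read off from the forces in a single sweep.

## IV. Recovery of tensor networks

### A. Exact data

Fix the base point $a=x^m$. The algorithm maintains a basis of $W_k$ and a set $J_k$ of $s(W_k)\le r$ coordinates satisfying the hypothesis of Lemma 4(2). It starts from $W_0=\mathbb R$ and $J_0=\emptyset$.

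**Algorithm (Hull sweep).** For $k=0,\dots,d-1$:

1. Put $T=W_k\otimes\mathcal P$ and $J=J_k\cup\{k+1\}=\{i_1<\dots<i_t\}$.
2. Call an $r$-tuple $c$ of elements of $T\otimes\mathbb C$ a *candidate* if its restriction to the slice through $a$ along $J$ equals $e_1^{\mathsf T}B_1(x_{i_1})\cdots B_t(x_{i_t})$ for some complex $r\times r$ cores.
3. A candidate *passes* if, for every $j<m$, the vectors $\nabla_Jc_1(x^j),\dots,\nabla_Jc_r(x^j),\,y^j_J$ span at most $s(c)$ dimensions.
4. Take a passing candidate with the least $s(c)$, and set $W_{k+1}=\{w\in T: s(c\cup\{w\})=s(c)\}$.
5. Choose $J_{k+1}\subset J$ by Gaussian elimination on the vectors $\nabla_Jw(a)$, $w\in W_{k+1}$.

Finally, solve the linear equations $\nabla_{J_d}w(x^j)=y^j_{J_d}$ for $w\in W_d$, and return $w-w(0)$.

We call a probability measure on $\mathbb R^d$ *diffuse* if the zero set of every non-zero polynomial has measure zero. Every measure with a density is diffuse. Running times count arithmetic operations and zero tests.

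**Theorem 5 (Exact recovery of conservative laws).** Let $V\in\mathcal P^{\otimes d}$ have TT rank at most $r$, and draw the snapshots of $\nabla V$ independently from a diffuse measure, which may be unknown.

1. With $m=pr^3+pr+2$ snapshots, the hull sweep returns a tensor train for $V-V(0)$ with probability one, in time $O_{r,p}(d)$.
2. With $m=p^{O(r^2)}$ snapshots, the same is achieved by linear algebra alone, in time $p^{O(r^2)}d$.
3. If $d$ is sufficiently large in terms of $r$ and $p$, no procedure has this guarantee with $m<(p-1)r^2$.

The proof is in App. A. Conservativity cannot be dropped. If $C_l=0$ for all $l>1$ in Eq. (2), then $f_1$ is an arbitrary tensor train and each snapshot provides one number. The parameter count behind part 3 then forces $m=\Omega(d)$.

### B. Noisy data

We allow arbitrary errors of bounded relative size,

$$|y^j_l-f_l(x^j)|\le\delta\,|f_l(x^j)|\qquad\text{for all } j,l. \tag{3}$$

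Relative errors are appropriate because a long product of cores can vary over exponentially many scales. The next theorem is a smoothed analysis [18]. It applies, for instance, to arbitrary cores with coefficients in $[-\frac12,\frac12]$ after independent uniform perturbations of width $\sigma$.

**Theorem 6 (Stable recovery of perturbed laws).** Fix $r,p\ge2$ and either of the two formats. There are a constant $C=C(r,p)$ and an algorithm with running time $O_{r,p}(d)$ with the following property.

Let $d\ge4r^2+3$, $m=10pr^4$ and $\sigma,\eta\in(0,1)$, and put $\kappa=(d/(\sigma\eta))^C$. Suppose that the free monomial coefficients of the cores, the coordinates of the snapshots and the coordinates of a test point $x$ are independent, lie in $[-1,1]$, and have densities at most $1/\sigma$. Then, with probability at least $1-\eta$, for all $\delta\le1/\kappa$ and all data satisfying Eq. (3), the output $\hat f$ obeys

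$$|\hat f_l(x)-f_l(x)|\le\kappa\delta\,|f_l(x)|\qquad\text{for all } l.$$

The proof, in App. B, uses the snapshots themselves to fix the gauge at every bond. In this gauge, each core is a fixed rational function of the data on $O(r^2)$ neighboring sites. No estimate of a core depends on an earlier one, which prevents errors from growing exponentially along the chain.

### C. A limit on stability

One cannot have both the generality of Theorem 5 and the stability of Theorem 6. We use the standard *learning with errors (LWE)* assumption [19, 20] in the following form. For every constant $c'$ there are a modulus $q=2^h$ with $h\le\nu$ and an error distribution bounded by $\nu^{-c'}$, such that no polynomial-time algorithm distinguishes samples

$$\big(a,\ \langle a,s\rangle/q+e \bmod 1\big)$$

from uniform samples on $\mathbb Z_q^\nu\times\mathbb R/\mathbb Z$. Here the secret $s$ and the vectors $a$ are uniform in $\mathbb Z_q^\nu$.

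**Theorem 7 (Hardness of noisy recovery in the worst case).** Assume LWE, and let $r=9$, $p=4$ and $c>0$. Suppose an algorithm receives polynomially many snapshots, uniform on $[-1,1]^d$, that satisfy Eq. (3) with $\delta=d^{-c}$. No such algorithm running in polynomial time can, for every conservative law, predict $f_1$ at a fresh uniform point to relative error $1/100$ with probability $2/3$.

We give the proof in App. C.

## V. Examples

The potential $\operatorname{Re}\prod_k(1+\mathrm i\,b_kx_k)$ has rank two and contains interactions of every even order. The mean-field potential $(\sum_kb_kx_k)^4$ has rank five. The Fermi–Pasta–Ulam–Tsingou (FPUT) potential

$$V=-\sum_{k=0}^d\Big[\tfrac{\alpha_k}2(x_{k+1}-x_k)^2+\tfrac{\beta_k}4(x_{k+1}-x_k)^4\Big],\qquad x_0=x_{d+1}=0,$$

has rank at most five. Theorem 5 recovers any sum of a bounded number of such terms without being told which of them are present.

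Diffuse measures can be supported on curves, so the snapshots need not come from independent experiments.

**Corollary 8 (A single trajectory).** Let $V_\theta\in\mathcal P^{\otimes d}$ depend polynomially on $\theta\in\mathbb R^n$ and have TT rank at most $r$. Suppose that one member of the family is a harmonic system with rationally independent frequencies. Then, for almost every $\theta$ and almost every initial condition of $\ddot x=\nabla V_\theta(x)$, parts 1 and 2 of Theorem 5 hold for snapshots at independent uniform times in any compact time interval of positive length on which the solution exists. This applies to the FPUT family.

## VI. Conclusion and outlook

Low rank bounds the number of parameters of a governing equation, and conservativity makes them accessible. Together they give exact recovery in linear time from a number of snapshots that does not depend on the size of the system. Under inverse polynomial relative noise, efficient recovery remains possible for perturbed laws, including those in the free format, but not for all laws if LWE is hard.

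Our results concern the scaling in $d$. The constants in Theorems 5(1) and 6 come from algebraic elimination and may be very large, and we have not tested the algorithms numerically. We leave open whether $O(pr^2)$ snapshots suffice. We also leave open whether uniformly bounded potentials can be learned efficiently under additive noise, a setting that Theorem 7 does not address.

# Appendices

Throughout, *generic* means outside a proper complex algebraic subset. A non-zero polynomial in $x^1,\dots,x^m$ is almost surely non-zero at independent samples from a diffuse measure, by Fubini's theorem. We use the following standard dimension count.

**Lemma 9 (Generic tests).** Let $\mathcal C$ be a constructible set with $\dim\mathcal C<n$, and let $Z\subset\mathcal C\times\mathbb C^N$ be constructible with Zariski closed fibers $Z_c$. For generic $(z^1,\dots,z^n)$, every $c$ with $z^1,\dots,z^n\in Z_c$ has $Z_c=\mathbb C^N$.

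*Proof.* The tuples $(c,z^1,\dots,z^n)$ with all $z^j\in Z_c\ne\mathbb C^N$ form a constructible set of dimension at most $\dim\mathcal C+n(N-1)<nN$. Its projection to $\mathbb C^{nN}$ is not dense. ∎

In particular, in a fixed space of polynomials of dimension less than $n$, only zero vanishes at $n$ generic points.

## Appendix A: Exact recovery

### A. Proof of Lemma 4

For part 1, note that $w\in\mathcal P^{\otimes k}$ lies in $W_k$ exactly if it is annihilated by every polynomial vector field $X$ on $\mathbb R^k$ that annihilates $U_k$. This is linear algebra over the field of rational functions. Such an $X$ annihilates $U_{k+1}\subset U_k\otimes\mathcal P$, and hence every $w\in W_{k+1}$. Since $X$ does not involve $x_{k+1}$, it annihilates each coefficient of $w$ with respect to $x_{k+1}$. These coefficients therefore lie in $W_k$.

For part 2, choose $u=(u_1,\dots,u_{|J|})$ in $T$ with $\nabla_Ju(a)$ invertible. Then $u$ and the $x_i$ with $i\notin J$ are analytic coordinates near $a$. As $s(T)=|J|$, the gradient of each $w\in T$ lies in the span of the $\nabla u_i$ there. So $w=\Phi_w(u)$ near $a$, with $\Phi_w$ analytic on a ball around $u(a)$.

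The restriction of $u$ to the slice is a local diffeomorphism. If $w$ vanishes on the slice, then $\Phi_w=0$ and hence $w=0$. By the chain rule, all three ranks in the statement equal the generic Jacobian rank of $(\Phi_w)_{w\in F}$. The argument applies to $T\otimes\mathbb C$ as well.

For part 3, apply part 2 to $W_k$ at a generic point. It embeds $W_k$ into $\mathcal P^{\otimes|J|}$, where $|J|=s(U_k)\le r$. ∎

### B. Proof of Theorem 5(1)

Almost surely, the vectors $\nabla_Jw(a)$, $w\in W_k$, have their generic rank for all $k$ and $J$. Fix such an $a$. The spaces $W_k$ depend on $V$ alone, and there are finitely many pairs $(k,J)$. We may therefore assume that $x^1,\dots,x^{m-1}$ are generic for all applications of Lemma 9 below at once.

*Correctness of a step.* Suppose that $W_k$ and $J_k$ are correct. The space $T$ contains $W_k$ and $x_{k+1}$, and its elements are polynomials in these. Hence $s(T)=|J_k|+1$, and Lemma 4(2) applies to $T$, $J$ and $a$. Restriction to the slice is thus injective. Since $|J|\le r+1$, the candidates form a constructible set of dimension at most $pr+r\cdot pr^2<m-1$.

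Consider the tuple $u=e_1^{\mathsf T}A_1\cdots A_{k+1}$, whose entries span $U_{k+1}\subset T$. It is a candidate, because on the slice each constant core can be absorbed into the next variable one. It passes, because $\nabla_JV(x)$ is a linear combination of the $\nabla_Ju_i(x)$ at every $x$.

Let $c$ be any passing candidate. By Lemma 9, the rank condition of step 3 holds at every $x\in\mathbb C^d$, with $\nabla_JV(x)$ in place of $y^j_J$. The tuple $c$ depends only on the first $k+1$ variables. Varying the others shows that, at generic points, $\nabla_Jv$ lies in the span of the $\nabla_Jc_i$ for all $v\in U_{k+1}$. Lemma 4(2) gives $s(c\cup U_{k+1})=s(c)$.

Thus $s(c)\ge s(u)$. For a minimizer, equality holds, and the gradients of $c$ and of $U_{k+1}$ span the same space over the rational functions. Since $W_{k+1}\subset T$, step 4 returns $W_{k+1}$. Step 5 succeeds by Lemma 4(2) and the choice of $a$.

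*The last step.* The potential $V\in W_d$ solves the final system. For any solution $w$, Lemma 9 gives $\nabla_{J_d}(w-V)=0$ identically, since $s(U_d)\le1$ implies $\dim W_d\le p$. By Lemma 4(2), $w-V$ is constant.

*Running time.* For each basis element of $W_k$, store its restriction to the slice, and its values and $J_k$-derivatives at the snapshots. These are $O_{r,p}(1)$ numbers, and the product rule gives the corresponding numbers for $T$. By Lemma 4(2), all ranks $s(\cdot)$ can be computed on the slice.

Steps 2–4 therefore define the reduced echelon basis of $W_{k+1}\subset T$ by a first-order formula over $\mathbb C$, of size bounded in terms of $r$ and $p$. A function definable over $\mathbb C$ without parameters is piecewise rational over $\mathbb Q$, with finitely many constructible pieces [21]. It can thus be evaluated with $O_{r,p}(1)$ arithmetic operations and zero tests. The coefficients of the new basis form the next core of the output, and the stored numbers are updated at the same cost. ∎

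### C. Proof of Theorem 5(2)

We replace steps 2–4. Consider the matrix of $J$-derivatives of a basis of $T$. Let $\mathcal X$ be the space of vectors, indexed by $J$, whose entries are linear combinations of the minors of this matrix, including the empty minor $1$. As $\dim T\le p^{r+1}$, we have $\dim\mathcal X\le(r+1)(p^{r+1}+1)^{r+1}$.

Let $\mathcal X_0=\{X\in\mathcal X: X\cdot\nabla_JV=0\}$. Since $X$ depends only on the first $k+1$ variables, these are the elements of $\mathcal X$ that annihilate $U_{k+1}$. By Cramer's rule they span, over the rational functions, the entire annihilator of the vectors $\nabla_Jv$, $v\in U_{k+1}$. Lemma 4 now gives

$$W_{k+1}=\{w\in T:\ X\cdot\nabla_Jw=0\text{ for all }X\in\mathcal X_0\}.$$

Both $\mathcal X_0$ and $W_{k+1}$ are defined by linear identities in fixed polynomial spaces of dimension at most $\dim T\cdot\dim\mathcal X=p^{O(r^2)}$. By Lemma 9, it suffices to impose them at $p^{O(r^2)}$ snapshots. ∎

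### D. Proof of Theorem 5(3)

The potentials with TT ranks exactly $r_k=\min(r,p^k,p^{d-k})$ form a manifold [22] of dimension

$$\Delta=\sum_{k=1}^dp\,r_{k-1}r_k-\sum_{k=1}^{d-1}r_k^2=(p-1)r^2d-O_{r,p}(1).$$

Suppose a measurable procedure succeeds almost surely for each of them. By Fubini's theorem, for some fixed sample points and internal randomness it succeeds for almost all of them. The smooth map $V\mapsto(V(0),\nabla V(x^1),\dots,\nabla V(x^m))$ is then injective on a set of full measure. Near a point of maximal rank it is a coordinate projection in suitable charts, so this rank must be $\Delta$. Hence $md+1\ge\Delta$. As $m$ is an integer, the claim follows for large $d$. ∎

### E. Proof of Corollary 8

The trajectory is analytic, and its Taylor coefficients at $t=0$ are polynomials in $\theta$ and the initial condition. The monomials of degree at most $D$ are linearly independent along it exactly if the matrix of their Taylor coefficients has a non-zero maximal minor.

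For the harmonic system with all modes excited, the trajectory is dense in a parallelepiped by Kronecker's theorem. So for each $D$, one such minor is a non-zero polynomial. Outside a countable union of null sets, no non-zero polynomial vanishes along the trajectory. Each then has only isolated zeros in time, and the state at a uniform time has a diffuse law.

For the FPUT family with $\beta=0$, the Cauchy–Binet formula shows that the $j$th elementary symmetric function of the squared frequencies has lexicographically leading monomial $\alpha_0\cdots\alpha_{j-1}$. These $d$ polynomials are therefore algebraically independent. The frequency vectors for positive $\alpha$ thus contain an open set, and in particular a rationally independent one. ∎

## Appendix B: Proof of Theorem 6

Put $\ell=r^2$ and $K=2\ell+1$. Constants $C$ depend only on $r$ and $p$. Write $\lambda_k=e_1^{\mathsf T}L_1\cdots L_k$ and $\rho_k=R_{k+1}\cdots R_de_1$, so that $f_l=\lambda_{l-1}C_l\rho_l$. A superscript $j$ means evaluation at $x^j$.

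Take $\ell$ cores $A_i=\mathbb 1+x_iE_i$, with $E_i$ running through the matrix units. Their product has an invertible Jacobian at $x=0$. This example belongs to both formats, and so gives the following fact.

**(F)** For generic cores on $\ell$ consecutive sites, the maps $x\mapsto L\cdots L$ and $x\mapsto R\cdots R$ have dense image in $\mathbb C^{r\times r}$. At generic $x$, the $\ell$ matrices $L\cdots L\,C_l\,R\cdots R$ form a basis of $\mathbb C^{r\times r}$.

### A. Normalized cores

For $K\le k\le d-K$, let $G_k$ and $H_k$ be matrices such that $\lambda^j_kG_k$ and $H_k^{-1}\rho^j_k$ are proportional to the $j$th unit vector for $j\le r$, and to the all-ones vector for $j=r+1$. For vectors in general position they are unique up to scalars. By Cramer's rule we can take them to be polynomial, and homogeneous in each vector.

For $K<k\le d-K$, the *normalized cores* are

$$G_{k-1}^{-1}L_kG_k,\qquad G_{k-1}^{-1}C_kH_k,\qquad H_{k-1}^{-1}R_kH_k,$$

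each divided by one fixed coefficient that does not vanish identically. The first $K$ sites count as one block. Its normalized cores are the row vectors $\lambda_KG_K$ and $n_lH_K$ for $l\le K$, rescaled likewise, where $n_l=\lambda_{l-1}C_lR_{l+1}\cdots R_K$. The last $K$ sites are treated symmetrically. The product $g_l$ of the normalized cores that belong to $f_l$ is a constant multiple of $f_l$.

The *window* of an interior site $k$ is $[k-\ell,k+1+\ell]$, and that of the left block is $[1,K+\ell]$. The right block is handled by transposition throughout. The *local variables* $\omega$ of a window are its core coefficients $\theta$, its snapshot coordinates, and the vectors $\lambda^j,\rho^j$ that enter at its ends. For the left block only $\rho^j$ is a variable. The *local data* $Y(\omega)$ are the coordinates $x_i^j$ and values $f_i(x^j)$ in the window.

The map $Y$ is polynomial. The normalized cores are rational functions of $\omega$, and are invariant under rescaling of the incoming vectors.

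### B. Local identifiability

**Lemma 10.** On a dense Zariski open set of complex local variables, $Y(\omega)=Y(\tilde\omega)$ implies that $\omega$ and $\tilde\omega$ have the same normalized cores at the site or block of the window.

*Proof.* We impose finitely many generic conditions on both $\omega$ and $\tilde\omega$. To begin with, all $L_i,R_i$ are invertible at zero and at the snapshots, and the bases in (F) are bases at the snapshots.

*Step 1: from snapshots to all points.* The forces in an interior window are $\Gamma_\theta(x)(\rho\lambda)$, where $\Gamma_\theta(x)$ is a linear map on a space of dimension $n=r^2$. For the left block they are $\Gamma_\theta(x)\rho$, and $n=r$.

Fix $\theta$. For each $\tilde\theta$, consider the set of points and incoming vectors at which $\Gamma_{\tilde\theta}(x)$, augmented by the force vector of $\theta$, has rank at most $n$. If the data agree, this set contains all $m$ snapshots. There are at most $3pr^2(3r^2+1)<m$ parameters $\tilde\theta$. By Lemma 9, for generic $\omega$,

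$$\operatorname{range}\Gamma_\theta(x)\subset\operatorname{range}\Gamma_{\tilde\theta}(x)\quad\text{whenever }\Gamma_{\tilde\theta}(x)\text{ is injective}. \tag{4}$$

Here the exceptional $\omega$ form a constructible set that is non-dense for each fixed $\theta$, and hence non-dense.

*Step 2: an interior window.* Freeze all coordinates except $x_k,x_{k+1}$ at their values in snapshot $j$. Put $L=L_kL_{k+1}$ and $R=R_kR_{k+1}$, and use $b=\rho_{k+1}\lambda_{k-1}$ as the argument of $\Gamma$. Then

$$\Gamma b=\big(\alpha(Rb),\ \operatorname{tr}(C_kR_{k+1}b),\ \operatorname{tr}(L_kC_{k+1}b),\ \beta(bL)\big),$$

where the constant linear maps $\alpha,\beta$ give the forces on the first and last $\ell$ sites. They are isomorphisms by (F). By Eq. (4), $\Gamma=\tilde\Gamma\mathcal T$ for a rational matrix $\mathcal T(x_k,x_{k+1})$. We show that $\mathcal T$ is constant.

For generic cores, and every $\xi\in\mathbb C\cup\{\infty\}$,

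$$R_i(\xi)b=0,\quad bL_i(\xi)=0,\quad\operatorname{tr}(C_i(\xi)b)=0\qquad\Longrightarrow\qquad b=0. \tag{5}$$

The value at $\infty$ means the coefficient of degree $p-1$, which for $R_i$ is invertible. In the free format, $\det L_i$ and $\det R_i$ have no common root. In the conservative format, $\det A_i$ has simple roots. At such a root, the first two equations make $b$ a multiple of $\operatorname{adj}A_i(\xi)$, and $\operatorname{tr}(C_i\operatorname{adj}A_i)=(\det A_i)'\neq0$. This proves Eq. (5).

Fix a generic $x_{k+1}$. Applying Eq. (5) to the cores of $\tilde\theta$ and the matrix $\tilde R_{k+1}b$ shows that $\tilde\Gamma$ is injective at every $x_k\in\mathbb C$, and that $x_k^{1-p}\tilde\Gamma$ is injective at infinity. Since $\Gamma$ has degree less than $p$ in $x_k$, the matrix $\mathcal T$ has no pole on the Riemann sphere. It is therefore independent of $x_k$. The same argument with $b\tilde L_k$ applies to $x_{k+1}$. Moreover, $\mathcal T$ is invertible because $\Gamma$ is injective.

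Comparing the first and last components of $\Gamma=\tilde\Gamma\mathcal T$ at $x$ and at $0$ gives

$$\mathcal T(Xb)=\tilde X\,\mathcal T(b),\qquad\mathcal T(bZ)=\mathcal T(b)\,\tilde Z,$$

where $X=R(0)^{-1}R(x)$ and $Z=L(x)L(0)^{-1}$. Two generic matrices generate the full matrix algebra, so generically both the values of $X$ and the values of $Z$ generate it. Conjugation by $\mathcal T$ therefore induces automorphisms of the algebras of left and of right multiplications. Automorphisms of a matrix algebra are inner, so $\tilde X=H^{-1}XH$ and $\tilde Z=G^{-1}ZG$.

These equations determine $G,H$ up to scalars, and they do not involve $j$. The map $b\mapsto H\mathcal T(b)G^{-1}$ commutes with all left and right multiplications. It is thus a scalar, and after rescaling, $\mathcal T(b)=H^{-1}bG$.

Setting $x_{k+1}=0$ in the equations for $X$ and $Z$ yields constant invertible matrices $G',H',H''$ with

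$$\tilde L_k=G^{-1}L_kG',\qquad\tilde R_k=H''^{-1}R_kH',$$

and then $\tilde R_{k+1}=H'^{-1}R_{k+1}H$. The second component of $\Gamma$ gives $\tilde C_k=G^{-1}C_kH'$.

At snapshot $j$, equality of the data gives $\tilde b^j=H^{-1}b^jG$. Hence $\tilde\lambda^j_{k-1}\propto\lambda^j_{k-1}G$ and $\tilde\rho^j_{k+1}\propto H^{-1}\rho^j_{k+1}$. The cores at $k$ and the directions of all snapshot vectors at its two bonds are thus related by one gauge transformation. The normalized cores agree.

*Step 3: the left block.* Generically, the entries of $\lambda_K$ have no common factor, and for each variable one of them has degree $p-1$. Indeed, multiplication by adjugates shows that an irreducible common factor divides $\prod_i\det L_i(x_i)$, so it has the form $x_i-\xi$. Set the other variables to zero. Then $\xi$ is a common root of the entries of $e_1^{\mathsf T}L_1(0)\cdots L_{i-1}(0)L_i(x_i)$. These are $r\ge2$ generic polynomials of degree $p-1$, which proves both claims. By (F), the entries of $\lambda_K$ are also linearly independent, as are those of $n_1$.

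Freeze the last $\ell$ coordinates at snapshot $j$, and use $\rho=\rho_K$ as the argument. Then $\Gamma\rho=((n_l\rho)_{l\le K},\ \beta(\rho\lambda_K))$, and again $\Gamma=\tilde\Gamma\mathcal T$. It follows that

$$(\mathcal T\rho)\tilde\lambda_K=\tilde\beta^{-1}\beta(\rho\lambda_K),$$

whose entries lie in $\mathcal P^{\otimes K}\otimes\mathbb C$. Coprimality makes $\mathcal T\rho$ polynomial, and the degrees make it constant.

The displayed identity now gives $\tilde\lambda_K=\lambda_KG$, and the other components give $\tilde n_l=n_l\mathcal T^{-1}$. By linear independence, $G$ is invertible and neither $G$ nor $\mathcal T$ depends on $j$. Since $\tilde\rho_K^j=\mathcal T\rho_K^j$, the normalized cores agree. ∎

### C. The algorithm

Let $\tau$ be a coefficient of a normalized core. In characteristic zero, a generically injective dominant map of irreducible varieties is birational. Apply this to the projection from the image of $(Y,\tau)$ onto the image of $Y$. By Lemma 10,

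$$\tau=P(Y)/Q(Y)$$

for polynomials $P,Q$ with $Q\circ Y\not\equiv0$. Taking real or imaginary parts makes them real. Rescaling $\rho^j$ rescales $y^j$ and leaves $\tau$ unchanged. By passing to homogeneous components, we can thus take $P,Q$ homogeneous of equal degree in each $y^j$.

These polynomials depend only on $r$, $p$, the format and the type of window. They can be found once, by solving linear equations in increasing degree.

The algorithm evaluates $P/Q$ on the noisy data of every window. With $\hat g_l$ the product of the resulting cores, it returns

$$\hat f_l(x)=y^1_l\,\hat g_l(x)/\hat g_l(x^1).$$

Shared prefix and suffix products make the total cost $O_{r,p}(d)$.

### D. Small denominators

Let $F(\omega)$ be one of the polynomials $Q\circ Y$, $\det G_k$ or $\det H_k$ of a window. It is non-zero and homogeneous in each incoming vector. With the incoming vectors normalized to unit length, we claim that

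$$\mathbb P(|F|\le t)\le C\sigma^{-C}t^{1/C}. \tag{6}$$

Enlarge the window by $\ell$ sites on each side that has an incoming vector; the choice of $K$ and $d$ leaves room for this. Condition on all variables outside the enlarged window, and normalize the vectors entering it, which are almost surely non-zero. Then $F$ becomes a polynomial of bounded degree in boundedly many independent variables.

This polynomial is non-zero for every choice of the unit vectors. Indeed, by (F) the added sites map any non-zero vector onto a dense set, separately for each snapshot. By compactness, its coefficient norm is bounded below uniformly in the unit vectors. Its sublevel set at height $t$ in the cube therefore has volume at most $Ct^{1/C}$ [23]. The joint density is at most $\sigma^{-C}$. Finally, the vectors entering the original window have length at most $C$, so normalizing them reduces $|F|$ by at most a constant factor. This proves Eq. (6).

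Take $\Lambda=(d/(\sigma\eta))^C$ with $C$ large. With probability at least $1-\eta/2$, all these polynomials have modulus at least $1/\Lambda$. By homogeneity we may analyze each window with unit incoming vectors. Its exact data are then bounded by $C$ and its errors by $C\delta$.

For $\delta\le1/(C\Lambda)$, the normalized coefficients are thus computed to within $C\Lambda^2\delta$. Undo the true gauges and scalars, whose norms and required inverses are bounded by $C\Lambda$. Up to the constant relating $g_l$ to $f_l$, the function $\hat g_l$ is then the product (2), with each interior core and each end block changed by at most $\varepsilon=\Lambda^C\delta$ on the cube.

### E. Propagation of errors

Fix $l$ and one of the points $x^1,x$. Write the value of $f_l$ there as $B_0B_1\cdots B_{d+1}$, with $B_0=e_1^{\mathsf T}$ and $B_{d+1}=e_1$. Put $M_{i,n}=B_i\cdots B_n$, an empty product being the identity. For $1\le k\le d$ and $k\le n\le d+1$,

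$$\|M_{0,n}\|\ge|uB_kv|\;\|M_{0,k-1}\|\;\|M_{k+1,n}\|.$$

Here $u$ is the unit row vector along $M_{0,k-1}$, and $v$ is a leading left singular vector of $M_{k+1,n}$. Both are independent of the cores at site $k$.

In the linear form $uB_kv$, some free coefficient has weight at least $1/r$. It is a constant coefficient, or a linear one if $B_k$ is the derivative of $A_k$. Hence $\mathbb P(|uB_kv|\le1/\Lambda)\le2r/(\sigma\Lambda)$. With probability at least $1-\eta/2$, none of these $O(d^3)$ events occurs.

Iterate the inequality from the right. If any $n$ of the factors $B_1,\dots,B_d$ are deleted, the product of the norms of the remaining segments is at most $\Lambda^n|f_l|$.

Now expand the perturbed product. An end block counts as $K$ deleted factors, so a term with $n$ perturbations is at most $(\varepsilon\Lambda^K)^n|f_l|$. The relative error at both points is therefore at most $(1+\varepsilon\Lambda^K)^d-1$. This is at most $2d\varepsilon\Lambda^K$ once $\delta\le1/\kappa$ with a sufficiently large exponent in $\kappa$. Inserting this bound and Eq. (3) into the formula for $\hat f_l$ proves the theorem. ∎

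## Appendix C: Proof of Theorem 7

Encoding a lattice problem in a cosine is a known device [24]. Here the gradient must not reveal the secret, so we add a known term that dominates wherever it would.

Let $N=\nu h$, and write $a\in\mathbb Z_q^\nu$ in binary as $z\in\{0,1\}^N$. Then $\langle a,s\rangle/q=\langle\vartheta,z\rangle$ for a vector $\vartheta$ determined by $s$. Divide $d=2N^4$ variables into $N$ consecutive blocks with two halves of $N^3$ variables each. Let $P_b,Q_b$ be the products of $2+x_i$ over the two halves of block $b$. Define

$$M_z=\prod_i(2+x_i)\prod_bP_b^{2(1-z_b)}Q_b^{2z_b},\qquad\Omega=\sum_zM_z,\qquad\mu=\sum_b\frac{P_bQ_b}{P_b^2+Q_b^2},$$

$$V=\sum_z\big(2+\cos2\pi\langle\vartheta,z\rangle\big)M_z+\frac6\delta\,\Omega\mu .$$

*Rank and degree.* Each of $M_z$, $\Omega$ and $\Omega\mu$ is a positive combination of monomials in the $2+x_i$, with all exponents in $\{1,2,3\}$. So $p=4$ suffices.

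Apart from the rank-one factor $\prod_i(2+x_i)$, the cosine term is $\operatorname{Re}\prod_b(P_b^2+e^{2\pi\mathrm i\vartheta_b}Q_b^2)$, which has rank at most four. At a cut in block $b$, the rest is $P_b^2+Q_b^2$ times a function of rank two, plus $P_bQ_b$ times a function of rank one. The total rank is at most nine.

*Simulating snapshots.* Let $z(x)_b=1$ if $Q_b>P_b$, and $0$ otherwise. Put $\gamma=\cos2\pi\langle\vartheta,z(x)\rangle$. We have

$$\frac{M_{z(x)}}{\Omega}=\prod_b\Big(1-\frac{\min(P_b,Q_b)^2}{P_b^2+Q_b^2}\Big)\ge1-\mu .$$

The operator $D_l=(2+x_l)\partial_l$ multiplies each of the above monomials by $1$, $2$ or $3$. Therefore

$$D_lV=(2+\gamma)D_l\Omega+\frac6\delta D_l(\Omega\mu)+E_l,\qquad|E_l|\le6\Omega\mu,\qquad D_lV\ge\Omega+\frac6\delta\Omega\mu. \tag{7}$$

Since $d\le2\nu^8$, we can choose $c'$ so that the LWE error is at most $\delta/(6\pi)$. Given a sample $(a,t)$, draw a uniform point and exchange the halves of blocks as needed to make $z(x)$ the binary expansion of $a$. By symmetry, $x$ is uniform on the cube.

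In the expression (7) for $D_lV$, replace $\gamma$ by $\cos2\pi t$ and omit $E_l$. The result is computable in polynomial time without $s$. Its error is at most $\delta\Omega+6\Omega\mu\le\delta D_lV$. Dividing by $2+x_l$ gives a snapshot that satisfies Eq. (3).

*Distinguishing.* Each $\log(P_b/Q_b)$ is a sum of $N^3$ independent copies of a fixed bounded, symmetric, non-constant variable. By the Berry–Esseen theorem, its modulus is below $\log(10^4N/\delta)$ with probability $O(N^{-3/2}\log d)$. The $b$th term of $\mu$ is at most $e^{-|\log(P_b/Q_b)|}$. Hence $\mu\le10^{-4}\delta$ with probability $1-o(1)$, and Eq. (7) then gives $|D_1V/D_1\Omega-2-\gamma|<0.01$.

Run the supposed learner on simulated snapshots, and ask for its prediction $\hat f_1$ at the point built from one further sample $(a,t)$. Accept if

$$\big|(2+x_1)\hat f_1/D_1\Omega-2-\cos2\pi t\big|\le0.1 .$$

For LWE samples this happens with probability at least $2/3-o(1)$. For uniform samples, $t$ is independent of the prediction, and the probability is at most $\arccos(0.8)/\pi<1/4$. This contradicts the LWE assumption. ∎
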